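\documentclass[10pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent{\em Proof.}}{\hfill$\boxtimes$\par\medskip}

\renewcommand{\phi}{\varphi}
\renewcommand{\H}{{\sf H}}
\renewcommand{\S}{{\sf S}}
\newcommand{\N}{{\sf N}}
\newcommand{\cN}{\overline{\sf N}}
\newcommand{\K}{{\sf K}}
\newcommand{\E}{{\sf E}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}

\begin{frontmatter}

\title{The Worst of the Good, the Best of the Rest: A Short Completeness Proof for the Logic of Happiness and Sadness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The article gives a short, self-contained proof that Azimipour and Naumov's logic of happiness and sadness is strongly complete with respect to epistemic models with preferences. One comparison between two worlds handles both emotions. The proof also avoids an enumeration of formulae that the original argument requires and that does not always exist.
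\end{abstract}

\end{frontmatter}

\section{Introduction}

Whether a fact makes an agent happy depends on what she knows and on what she prefers. Several logics of emotions are built on this idea. Ortony, Clore, and Collins describe joy and distress as reactions to desirable and undesirable events~\cite{occ88}. Adam, Herzig, and Longin express their theory in modal logic~\cite{ahl09}. Lorini and Schwarzentruber treat emotions that also depend on what could have happened~\cite{ls11}. Azimipour and Naumov interpret happiness and sadness in epistemic models with preferences~\cite{an21}. Their main theorem is the strong completeness of an axiom system for these two modalities.

Related modalities have been axiomatized since then. Jiang and Naumov study preferences of agents about other agents~\cite{jn22}. Naumov and Ovchinnikova prove completeness for knowledge and a binary preference modality by a technique that they call tumbled pairs~\cite{no23}. These results concern other languages, and we know of no proof of the theorem of~\cite{an21} besides the original one.

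In this article we give a simpler proof of that theorem, for the same language, axioms, and class of models. The difficulty lies in showing that the canonical preference relation creates no unintended emotions. Suppose that an agent prefers every world that contains $\phi$ to every world that does not. We take a {\em worst} world with $\phi$ and a {\em best} world without it. In the canonical model, the preference between these two worlds has to be witnessed by one of the agent's emotions. Because the two worlds are extreme, this emotion divides the model exactly as $\phi$ does. This observation replaces the enumeration of formulae, the transfinite induction, and the separate constructions for happiness and sadness in~\cite{an21}.

The ingredients are not new. Our canonical model is, up to notation, that of~\cite{an21}, where the chain of an agent's potential emotions is already used to construct a pair of worlds. The treatment of knowledge and necessity is standard~\cite{brv01}. Lewis describes orderings of worlds by nested families of sets~\cite{l73}, and Grove does so for maximal consistent sets~\cite{g88}. Best and worst worlds come from the finite intersection argument by which Bergstrom~\cite{b75} and Walker~\cite{w77} find maximal elements in compact sets. Our contribution is the short route from these ingredients to the theorem. The only results that we use without proof are basic facts of propositional logic, including Lindenbaum's lemma.

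Sections~\ref{models section}--\ref{axioms section} recall the models, the language, and the axioms, and Section~\ref{soundness section} checks soundness. The completeness proof occupies Sections~\ref{canonical section} and~\ref{properties section}. Section~\ref{comparison section} compares it with the original one, and Section~\ref{conclusion section} concludes.

\section{Epistemic Models with Preferences}\label{models section}

Fix a set $\mathcal{A}$ of agents and a nonempty set of propositional variables. Both sets are countable in~\cite{an21}, but we do not need this assumption.

\begin{definition}\label{model}
An epistemic model with preferences $(W,\{\sim_a\}_{a\in\mathcal{A}},\{\prec_a\}_{a\in\mathcal{A}},\pi)$ consists of
\begin{enumerate}
\item a set $W$ of worlds,
\item an equivalence relation $\sim_a$ on $W$ for each agent $a$,
\item a strict partial order $\prec_a$ on $W$ for each agent $a$,
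\item a set $\pi(p)\subseteq W$ for each propositional variable $p$.
\end{enumerate}
\end{definition}

Informally, $u\sim_a v$ means that agent $a$ cannot tell $u$ from $v$, and $u\prec_a v$ means that she prefers $v$ to $u$. Preferences will affect the truth of formulae only through the following notion.

\begin{definition}\label{cut}
A set $U\subseteq W$ is an $a$-cut if $\varnothing\neq U\neq W$ and $u\prec_a v$ for all worlds $u\in W\setminus U$ and $v\in U$.
\end{definition}

\section{Syntax and Semantics}

The language $\Phi$ of~\cite{an21} has the grammar
$$
\phi:=p\;|\;\neg\phi\;|\;\phi\to\phi\;|\;\N\phi\;|\;\K_a\phi\;|\;\H_a\phi\;|\;\S_a\phi.
$$
The four modalities express truth in all worlds, knowledge, happiness, and sadness. The other Boolean connectives are the usual abbreviations, and $\cN\phi$ abbreviates $\neg\N\neg\phi$. The letter $\E$ always stands for $\H$ or $\S$, and the symbol $\Box$ for $\N$ or $\K_a$.

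\begin{definition}\label{sat}
Satisfaction at a world $w$ of an epistemic model with preferences is given by the clauses below, in which $u$ and $v$ range over $W$:
\begin{enumerate}
\item $w\Vdash p$ iff $w\in\pi(p)$,
\item $w\Vdash\neg\phi$ iff $w\nVdash\phi$,
\item $w\Vdash\phi\to\psi$ iff $w\nVdash\phi$ or $w\Vdash\psi$,
\item $w\Vdash\N\phi$ iff $u\Vdash\phi$ for all $u$,
\item $w\Vdash\K_a\phi$ iff $u\Vdash\phi$ whenever $w\sim_a u$,
\item $w\Vdash\E_a\phi$ iff
\begin{enumerate}
\item $u\Vdash\phi$ whenever $w\sim_a u$,
\item whenever $u\nVdash\phi$ and $v\Vdash\phi$, we have $u\prec_a v$ in the case $\E=\H$ and $v\prec_a u$ in the case $\E=\S$, and
\item $u\nVdash\phi$ for some $u$.
\end{enumerate}
\end{enumerate}
\end{definition}

Let $\|\phi\|=\{w\in W\mid w\Vdash\phi\}$. To treat the two emotions together, we write
$$
\phi^{\H}=\phi,\qquad\qquad \phi^{\S}=\neg\phi.
$$
Thus, $\phi^{\E}$ is the statement preferred by an agent who has emotion $\E$ about $\phi$.

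\begin{lemma}\label{semantic lemma}
$w\Vdash\E_a\phi$ iff $w\Vdash\K_a\phi$ and $\|\phi^{\E}\|$ is an $a$-cut.
\end{lemma}
\begin{proof}
Condition 6(a) says that $w\Vdash\K_a\phi$. Condition 6(b) is the preference requirement of Definition~\ref{cut} for the set $\|\phi^{\E}\|$. If 6(a) holds, then $w\Vdash\phi$, so 6(c) holds exactly when $\varnothing\neq\|\phi^{\E}\|\neq W$.
\end{proof}

\section{Axioms of Emotions}\label{axioms section}

The system of~\cite{an21} has as axioms all propositional tautologies in $\Phi$ and all instances of the following schemes.

\begin{enumerate}
\item Truth: $\Box\phi\to\phi$ and $\E_a\phi\to\phi$,
\item Distributivity: $\Box(\phi\to\psi)\to(\Box\phi\to\Box\psi)$,
\item Negative Introspection: $\neg\Box\phi\to\Box\neg\Box\phi$,
\item Knowledge of Necessity: $\N\phi\to\K_a\phi$,
\item Emotional Introspection: $\E_a\phi\to\K_a\E_a\phi$,
\item Emotional Consistency: $\H_a\phi\to\neg\S_a\phi$,
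\item Coherence of Potential Emotions:\\
$(\cN\E_a\phi\wedge\cN\E_a\psi)\to(\N(\phi\to\psi)\vee\N(\psi\to\phi))$,\\
$(\cN\H_a\phi\wedge\cN\S_a\psi)\to(\N(\phi\to\neg\psi)\vee\N(\neg\psi\to\phi))$,
\item Counterfactual: $\E_a\phi\to\neg\N\phi$,
\item Emotional Predictability:\\
$(\cN\H_a\phi\vee\cN\S_a\neg\phi)\to(\K_a\phi\to\H_a\phi)$,\\
$(\cN\H_a\neg\phi\vee\cN\S_a\phi)\to(\K_a\phi\to\S_a\phi)$,
\item Substitution: $\N(\phi\leftrightarrow\psi)\to(\E_a\phi\to\E_a\psi)$.
\end{enumerate}

Its {\em theorems} are obtained from the axioms by Modus Ponens and by Necessitation, which leads from $\phi$ to $\N\phi$. The notation $X\vdash\phi$ means that Modus Ponens alone yields $\phi$ from the theorems and the members of $X$. A set is {\em consistent} if it does not derive a formula together with its negation.

Derivations are finite, so a set is consistent as soon as all its finite subsets are. A maximal consistent set contains all theorems, is closed under Modus Ponens, and respects the Boolean connectives. We use these propositional facts silently. We also use Lindenbaum's lemma (see, for example, \cite[Chapter 4]{brv01}) in the form below. For an uncountable language it is obtained from Zorn's lemma.

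\begin{lemma}[Lindenbaum]\label{Lindenbaum}
Every consistent set is included in a maximal consistent set. In particular, if $X\nvdash\phi$, then some maximal consistent set includes $X\cup\{\neg\phi\}$.
\end{lemma}

\section{Soundness}\label{soundness section}

The completeness proof does not depend on this section, but the section shows what the axioms say about cuts. We call two sets {\em comparable} if one of them includes the other. A {\em chain} is a family of pairwise comparable sets.

\begin{theorem}[strong soundness]\label{soundness}
If $X\vdash\phi$ and a world of an epistemic model with preferences satisfies all formulae in $X$, then it satisfies $\phi$.
\end{theorem}
\begin{proof}
The axioms for $\N$ and $\K_a$ hold because $W\times W$ and $\sim_a$ are equivalence relations and the first includes the second. Truth for $\E$ and Counterfactual follow from conditions 6(a) and 6(c). The right-hand side of Lemma~\ref{semantic lemma} depends only on the $\sim_a$-class of $w$ and on $\|\phi\|$, which gives Emotional Introspection and Substitution. The antecedents of the Emotional Predictability axioms imply that $\|\phi\|$ and $\|\neg\phi\|$, respectively, are $a$-cuts, so these axioms also follow from Lemma~\ref{semantic lemma}.

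Any two $a$-cuts $U$ and $V$ are comparable, since worlds $u\in U\setminus V$ and $v\in V\setminus U$ would satisfy $u\prec_a v\prec_a u$. This gives the Coherence axioms. It also gives Emotional Consistency, because a cut is not comparable with its complement. Finally, Necessitation preserves validity, and Modus Ponens preserves truth at a world.
\end{proof}

\section{Canonical Model}\label{canonical section}

We begin with the usual facts about S5 modalities. For a set of formulae $w$, let $\Box^{-1}w=\{\phi\mid\Box\phi\in w\}$.

\begin{lemma}\label{S5 lemma}
For any maximal consistent sets $w$ and $u$,
\begin{enumerate}
\item $\Box\phi\in w$ iff $\phi$ belongs to every maximal consistent set that includes $\Box^{-1}w$,
\item $\Box^{-1}w\subseteq u$ iff $\Box^{-1}w=\Box^{-1}u$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The set $\Box^{-1}w$ contains all theorems by Necessitation and Knowledge of Necessity, and it is closed under Modus Ponens by Distributivity. Hence, if $\Box\phi\notin w$, then $\Box^{-1}w\nvdash\phi$, and Lemma~\ref{Lindenbaum} provides an extension that omits $\phi$. The other direction is immediate.

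2. The direction from right to left follows from Truth. Suppose that $\Box^{-1}w\subseteq u$. If $\Box\phi\notin w$, then $\neg\Box\phi\in\Box^{-1}w\subseteq u$ by Negative Introspection, so $\Box\phi\notin u$. Thus, $\Box^{-1}u\subseteq\Box^{-1}w$. By Truth, it follows that $\Box^{-1}u\subseteq w$. We can therefore exchange $w$ and $u$ to get the reverse inclusion.
\end{proof}

Fix a maximal consistent set $X_0$. Definitions~\ref{canonical worlds} and~\ref{canonical prec} specify the canonical model $M(X_0)$.

\begin{definition}\label{canonical worlds}
The set $W$ consists of the maximal consistent sets that include $\N^{-1}X_0$. For $w,u\in W$, let $w\sim_a u$ iff $\K_a^{-1}w=\K_a^{-1}u$. Let $[\phi]=\{w\in W\mid\phi\in w\}$ and $\pi(p)=[p]$.
\end{definition}

Clearly, $\sim_a$ is an equivalence relation, and $X_0\in W$ by Truth. We call the sets $[\phi]$ {\em definable}. They are closed under complement because $W\setminus[\phi]=[\neg\phi]$.

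\begin{lemma}\label{NK lemma}
For any world $w\in W$,
\begin{enumerate}
\item $\N\phi\in w$ iff $[\phi]=W$,
\item $\K_a\phi\in w$ iff $\phi\in u$ for every $u\in W$ such that $w\sim_a u$.
\end{enumerate}
In particular, $\cN\phi\in w$ iff $[\phi]\neq\varnothing$, and $\N(\phi\to\psi)\in w$ iff $[\phi]\subseteq[\psi]$.
\end{lemma}
\begin{proof}
By item 2 of Lemma~\ref{S5 lemma}, $\N^{-1}w=\N^{-1}X_0$. Thus, the maximal consistent extensions of $\N^{-1}w$ are exactly the worlds. By Knowledge of Necessity, $\N^{-1}w\subseteq\K_a^{-1}w$. Hence, the maximal consistent extensions of $\K_a^{-1}w$ are worlds too, and by the same item they are exactly the worlds $u$ such that $w\sim_a u$. Now apply item 1 of Lemma~\ref{S5 lemma}.
\end{proof}

Lemma~\ref{semantic lemma} tells us which sets have to be cuts. We introduce just the preferences needed to make them so.

\begin{definition}\label{canonical prec}
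For each agent $a$, let
$$
\CC_a=\{[\phi^{\E}]\mid \phi\in\Phi,\ \E\in\{\H,\S\},\ [\E_a\phi]\neq\varnothing\}.
$$
For $u,v\in W$, let $u\prec_a v$ iff $u\notin C$ and $v\in C$ for some $C\in\CC_a$.
\end{definition}

\begin{lemma}\label{chain lemma}
The family $\CC_a$ is a chain, and $\prec_a$ is a strict partial order.
\end{lemma}
\begin{proof}
Read the Coherence axioms at the world $X_0$ through Lemma~\ref{NK lemma}. By the first, if $[\E_a\phi]$ and $[\E_a\psi]$ are nonempty, then $[\phi]$ and $[\psi]$ are comparable, and hence so are $[\phi^{\E}]$ and $[\psi^{\E}]$. By the second, if $[\H_a\phi]$ and $[\S_a\psi]$ are nonempty, then $[\phi^{\H}]$ and $[\psi^{\S}]$ are comparable. Thus, $\CC_a$ is a chain.

The relation $\prec_a$ is irreflexive by its definition. Suppose that $C$ witnesses $u\prec_a v$ and $D$ witnesses $v\prec_a w$. Then $v\in C\setminus D$, so $D\subseteq C$. Therefore, $w\in C$, and $C$ witnesses $u\prec_a w$.
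\end{proof}

\section{Properties of the Canonical Model}\label{properties section}

We need the counterpart of Lemma~\ref{semantic lemma} with membership in place of satisfaction. It is the combination of Lemmas~\ref{cut lemma} and~\ref{emotion lemma} below.

\subsection{Properties of Cuts}

The next lemma supplies the extreme worlds. Applied to $\CC_a$, it gives a best world of a set. Applied to the complements of the members of $\CC_a$, it gives a worst one.

\begin{lemma}\label{extreme lemma}
If $\CC$ is a chain of definable sets and $U$ is a nonempty definable set, then some world of $U$ belongs to every member of $\CC$ that intersects $U$.
\end{lemma}
\begin{proof}
Let $U=[\phi]$ and $Y=\{\psi\mid[\psi]\in\CC,\ [\psi]\cap U\neq\varnothing\}$. For any $\psi_1,\dots,\psi_n\in Y$, where $n\ge 0$, the sets $U,U\cap[\psi_1],\dots,U\cap[\psi_n]$ form a finite chain of nonempty sets. A world in the smallest of them is a consistent set that includes $\N^{-1}X_0\cup\{\phi,\psi_1,\dots,\psi_n\}$. Hence, $\N^{-1}X_0\cup\{\phi\}\cup Y$ is consistent. Lemma~\ref{Lindenbaum} extends it to the required world.
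\end{proof}

The following lemma is the key step of the proof.

\begin{lemma}\label{cut lemma}
A definable set $U$ is an $a$-cut iff $U\in\CC_a$.
\end{lemma}
\begin{proof}
$(\Rightarrow):$ The sets $W\setminus U$ and $U$ are nonempty and definable. Apply Lemma~\ref{extreme lemma} to the first with the chain $\CC_a$ and to the second with the chain $\{W\setminus C\mid C\in\CC_a\}$. We get worlds $u\in W\setminus U$ and $v\in U$ such that, for every $C\in\CC_a$,
$$
u\notin C\ \mbox{ implies }\ C\subseteq U,
\qquad\qquad
v\in C\ \mbox{ implies }\ U\subseteq C.
$$
Since $U$ is an $a$-cut, $u\prec_a v$. Thus, $u\notin C$ and $v\in C$ for some $C\in\CC_a$. Therefore, $U=C$.

\vspace{1mm}
\noindent$(\Leftarrow):$ Let $U=[\phi^{\E}]$, where $\E_a\phi$ belongs to some world. Then $[\phi]\neq\varnothing$ by Truth, and $[\phi]\neq W$ by Counterfactual and Lemma~\ref{NK lemma}. Hence, $\varnothing\neq U\neq W$. The set $U$ itself witnesses $u\prec_a v$ for all $u\in W\setminus U$ and $v\in U$.
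\end{proof}

\subsection{Properties of Modalities $\H$ and $\S$}

\begin{lemma}\label{emotion lemma}
For any world $w\in W$, we have $\E_a\phi\in w$ iff $\K_a\phi\in w$ and $[\phi^{\E}]\in\CC_a$.
\end{lemma}
\begin{proof}
$(\Rightarrow):$ Definition~\ref{canonical prec} gives $[\phi^{\E}]\in\CC_a$. By Emotional Introspection and Lemma~\ref{NK lemma}, every world $u$ such that $w\sim_a u$ contains $\E_a\phi$, and so contains $\phi$ by Truth. Therefore, $\K_a\phi\in w$ by Lemma~\ref{NK lemma}.

\vspace{1mm}
\noindent$(\Leftarrow):$ By Definition~\ref{canonical prec}, there is a formula $\psi$ such that
$$
[\H_a\psi]\neq\varnothing\mbox{ and }[\psi]=[\phi^{\E}],
\qquad\mbox{or}\qquad
[\S_a\psi]\neq\varnothing\mbox{ and }[\psi]=W\setminus[\phi^{\E}].
$$
By Substitution and Lemma~\ref{NK lemma}, the sets $[\H_a\psi]$ and $[\S_a\psi]$ depend only on $[\psi]$. Thus, if $\E=\H$, then $[\H_a\phi]$ or $[\S_a\neg\phi]$ is nonempty, and if $\E=\S$, then $[\H_a\neg\phi]$ or $[\S_a\phi]$ is nonempty. By Lemma~\ref{NK lemma}, the world $w$ contains the antecedent of the first or the second Emotional Predictability axiom, respectively. Since $\K_a\phi\in w$, that axiom gives $\E_a\phi\in w$.
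\end{proof}

\subsection{Final Steps}

\begin{lemma}\label{truth lemma}
In the model $M(X_0)$, we have $\|\phi\|=[\phi]$ for every formula $\phi\in\Phi$.
\end{lemma}
\begin{proof}
We use induction on $\phi$. Propositional variables are covered by Definition~\ref{canonical worlds}, Boolean connectives by maximal consistency, and the modalities $\N$ and $\K_a$ by Lemma~\ref{NK lemma}. Let $\phi=\E_a\psi$. The induction hypothesis $\|\psi\|=[\psi]$ gives $\|\psi^{\E}\|=[\psi^{\E}]$ and, by Lemma~\ref{NK lemma}, $\|\K_a\psi\|=[\K_a\psi]$. Therefore, for any world $w$,
\begin{align*}
w\Vdash\E_a\psi
&\iff \K_a\psi\in w\mbox{ and }[\psi^{\E}]\mbox{ is an $a$-cut} &&\mbox{by Lemma~\ref{semantic lemma},}\\
&\iff \K_a\psi\in w\mbox{ and }[\psi^{\E}]\in\CC_a &&\mbox{by Lemma~\ref{cut lemma},}\\
&\iff \E_a\psi\in w &&\mbox{by Lemma~\ref{emotion lemma}.}
\end{align*}
\end{proof}

\begin{theorem}[strong completeness]\label{completeness}
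For any set $X\subseteq\Phi$ and any formula $\phi\in\Phi$ such that $X\nvdash\phi$, some world of some epistemic model with preferences satisfies all formulae in $X$ and does not satisfy $\phi$.
\end{theorem}
\begin{proof}
By Lemma~\ref{Lindenbaum}, there is a maximal consistent set $X_0\supseteq X\cup\{\neg\phi\}$. By Lemma~\ref{chain lemma}, $M(X_0)$ is an epistemic model with preferences. By Lemma~\ref{truth lemma}, its world $X_0$ satisfies exactly the formulae that belong to $X_0$.
\end{proof}

\section{Comparison with the Original Proof}\label{comparison section}

The members of $\CC_a$ are the sets defined by the formulae of what Azimipour and Naumov call the emotional base $\Delta_a$. Their argument for happiness~\cite[Section 14.4]{an21} lists $\Delta_a$ as a finite or infinite sequence $\delta_0,\delta_1,\dots$ such that $\N(\delta_i\to\delta_j)\in X_0$ whenever $i\le j$. It then splits the sequence at a suitable index and constructs two worlds through five claims, one of them proved by transfinite induction. Their Section 14.5 reworks the construction for sadness. Lemmas~\ref{extreme lemma}--\ref{emotion lemma} above replace both subsections.

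Such a sequence need not exist, even in a countable language. Take distinct variables $p_0,p_1,\dots$ and a model whose worlds are the natural numbers, where $\sim_a$ is equality, $\prec_a$ is the usual strict order, and $\pi(p_n)=\{m\mid m>n\}$. The set $X_0$ of formulae true at world $0$ is maximal consistent by Theorem~\ref{soundness}. For every $n$, it contains $\cN\H_a p_n$, which puts $p_n$ into $\Delta_a$. It also contains $\N(p_{n+1}\to p_n)$ but not $\N(p_n\to p_{n+1})$. Hence, $p_{n+1}$ would have to occur before $p_n$ for every $n$, which is impossible. Lemma~\ref{extreme lemma} applies to chains of any order type, so the present proof also closes this gap.

\section{Conclusion}\label{conclusion section}

We have derived the strong completeness of the logic of happiness and sadness from one fact about its canonical model: every definable cut belongs to the chain that generates the preference relation. The proof never uses the Emotional Consistency axiom. That axiom is valid, so it is derivable from the others.

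Lemma~\ref{extreme lemma} and the first half of Lemma~\ref{cut lemma} make no reference to knowledge. They may therefore be useful for the belief-based emotions that Azimipour and Naumov suggest as a next step.

\end{document}
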